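# On the stable ill-conditioning of pessimistic solutions to nonmonotone MPECs

Claude

*Autonomous unpublished manuscript*

Pessimistic mathematical programs with equilibrium constraints (MPECs) can behave badly on specially tuned data. We show that, for nonmonotone variational inequalities over a box, such behaviour can survive all small perturbations of the data.

Given a system of size $N$ of strict integer polynomial inequalities in positive variables, without constant terms, we construct a quadratic MPEC with $O(N)$ variables. A sublevel set of its pessimistic value function encodes the solutions of the system near the origin. The encoding remains exact under every $C^2$ perturbation of size $N^{-c}$.

Consequently, there are balls of problems, of inverse polynomial radius, on which a fixed accuracy in the objective requires doubly exponentially small tolerances. Approximating the pessimistic value is $\exists\mathbb R$-hard even if an algorithm may first perturb the data by this amount. Moreover, with two Follower variables and sufficiently many Leader variables, any prescribed Hölder estimate at the pessimistic solution fails on an open set of problems.

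**Keywords:** MPEC; pessimistic solution; value function; genericity; universality; smoothed analysis

## 1. Introduction

Consider the MPEC

$$\underset{x}{\text{minimize}}\ \ f(x,y)\quad\text{subject to}\quad y\in S(x),\ \ x\in\omega, \tag{1}$$

in which the Followers answer a strategy $x$ of the Leader by an equilibrium from

$$S(x)=\{y\mid 0\in F(x,y)+N_C(y)\}. \tag{2}$$

Throughout, $\omega\subset\mathbb R^n$ is a compact box, $C=[0,1]^m$, and $f,F$ are continuous. Then $S(x)$ is nonempty and compact. A pessimistic Leader minimizes the upper semicontinuous value function

$$\vartheta(x):=\max_{y\in S(x)}f(x,y).$$

Its infimum need not be attained, which led Loridan and Morgan [13] to approximate solution concepts. Červinka, Matonoha and Outrata [7] introduced relaxed and $(\delta,\varepsilon)$-pessimistic solutions. They computed them by a derivative-free method that evaluates $\vartheta$ with an inexact inner solver. For monotone affine $F$, they also gave a condition under which $\varepsilon$ is proportional to $\delta$.

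Such a procedure needs the near-optimal strategies to form a set that can be hit. It also needs a reasonable inner tolerance to reproduce the values of $\vartheta$. Both requirements can fail.

*Example 1* Let $\omega=[-\frac12,\frac12]^k$ and $f=\sum_i y_i$. Let the $2k-1$ components of $F$ be $x_1,\dots,x_k$ and $x_i^2-x_{i+1}$, $i<k$. Then $\vartheta(x)$ counts the nonpositive components of $F$, so $\vartheta(x)=0$ forces $0<x_k\le 2^{-2^{k-1}}$. Now add a small constant $\sigma>0$ to all components of $F$. The new value function vanishes on the whole cube $(-\sigma,\sigma)^k$.

The difficulty in this example disappears under a small perturbation. Our aim is to decide whether this is always so.

Several results suggest that it might be. Constraint qualifications hold generically for programs with complementarity constraints [15]. Generic structure theorems are available for bilevel programs with one Leader variable [11] and for generalized semi-infinite programs [10]. In several geometric problems with exponential worst-case bit size, a small random perturbation makes logarithmically many bits sufficient [8].

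In the other direction, Beck, Bienstock, Schmidt and Thürauf [4] constructed a bilevel problem that needs doubly exponentially small tolerances. Bolte, Le, Pauwels and Vaiter [5] realized arbitrary semialgebraic functions as bilevel value functions. These two results concern individual, exactly specified data.

We show that the answer is negative. Our main result, Theorem 4, builds a prescribed system of strict inequalities into an MPEC so that no perturbation of inverse polynomial size changes the system at all. Thus neither a genericity assumption nor a small random perturbation can provide the two properties above for all problems (1). Convergence theorems without rates, such as [2], are not affected.

The algebraic part of the construction follows von Staudt's encoding of arithmetic, as used by Mnëv [14], Shor [16] and Goodman, Pollack and Sturmfels [9]. Variables are confined to small ranges as in [1]. The new part converts signs of determinants into the absence of equilibria near one vertex of $C$, stably under nonlinear perturbations. It is related to the observation of Kelly and Watson [12] that the class of Q-matrices is not open.

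In Section 2 we study the relation between $\delta$ and $\varepsilon$ and state the main theorem. Section 3 contains the construction and Section 4 the proof. Numerical consequences are drawn in Section 5.

We use the following notation. The symbol $\|\cdot\|$ denotes the maximum norm, and $\|\cdot\|_{C^d}$ is the largest modulus on $\omega\times C$ of a partial derivative of order at most $d$. Further, $\mathbf 1$ is a vector of ones, $a_+=\max\{a,0\}$, and $M_{RJ}$ is the submatrix of $M$ with rows $R$ and columns $J$. The adjugate of $G$ is $\operatorname{adj}G$.

## 2. Problem analysis

Let $\hat\vartheta$ be the largest lower semicontinuous minorant of $\vartheta$ on $\omega$. We use the global versions of the notions from [7] and refer only to the Leader's component.

DEFINITION 2 *A minimizer $\hat x$ of $\hat\vartheta$ is a* relaxed pessimistic solution. *It is a* pessimistic solution *if $\vartheta(\hat x)=\hat\vartheta(\hat x)$. A point $x\in\omega$ is a* $(\delta,\varepsilon)$-pessimistic solution *if $\|x-\hat x\|<\delta$ and $\hat\vartheta(x)=\vartheta(x)\le\hat\vartheta(\hat x)+\varepsilon$.*

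The estimate studied in [7] reads

$$|\vartheta(x)-\hat\vartheta(\hat x)|\le L\|x-\hat x\| \tag{3}$$

for $x$ near $\hat x$ with $\vartheta(x)$ near $\hat\vartheta(\hat x)$. We first show that it is not generic. The reason is that a pessimistic Leader may profit from making many equilibria coalesce. A similar effect is known for eigenvalues [6].

THEOREM 3 *Let $d\ge2$ be even, $m=2$ and $n=d(d+1)$. There are a box $\omega$, constants $c,c'>0$ and a nonempty open set of pairs $(f,F)\in C^1\times C^d$ with the following property. Let $A_j(x)$ be the homogeneous part of degree $j$ of the Taylor expansion of $F(x,\cdot)$ at $0$. Then $(A_0,\dots,A_{d-1})$ is a $C^1$ coordinate system on $\omega$, it vanishes at an interior point $\hat x$, and*

$$c\,\nu(x)\le\vartheta(x)-\vartheta(\hat x)\le c'\nu(x)\quad(x\in\omega),\qquad \nu(x):=\max_{j<d}\|A_j(x)\|^{1/(d-j)}.$$

*Hence $\hat x$ is the unique relaxed pessimistic solution, and (3) fails even with $\|x-\hat x\|$ raised to any power greater than $1/d$.*

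*Proof* Identify the range of $F$ with $\mathbb C$. Put $\tau=y_1+y_2$ and

$$H(y)=e^{3\pi i/8}(y_1+e^{i\theta}y_2)^d,\qquad \theta=\pi-\frac{\pi}{4d}.$$

The map $H$ has no zero on $\mathbb R^2_+\setminus\{0\}$. Its argument increases from $3\pi/8$ on the $y_1$-axis to $d\pi+\pi/8$ on the $y_2$-axis.

Let $x\in\omega=[-\alpha,\alpha]^n$ list the coefficients of a polynomial map $p_x:\mathbb R^2\to\mathbb R^2$ of degree less than $d$. Consider all $(f,F)$ at distance less than $\sigma$ from $(\tau(1-2\tau),\,H+p_x)$, where $\sigma\ll\alpha\ll1$. The map $(A_0,\dots,A_{d-1})$ is $C^1$-close to the identity, which gives the coordinate system and $\hat x$. In the rest of this proof, implied constants depend only on $d$.

A point with $0<\tau<1$ is an equilibrium exactly when $F(x,y)\in Z(y)$. Here $Z(y)=i\mathbb R_+$ on the $y_1$-axis, $Z(y)=\mathbb R_+$ on the $y_2$-axis, and $Z(y)=\{0\}$ otherwise. The distance from $H(y)$ to $Z(y)$ is at least a constant times $\tau^d$, and $F=\sum_jA_j+H+O(\sigma\tau^d)$. So these equilibria satisfy $\tau=O(\nu(x))$, and in particular $\tau<1/8$.

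Let $\tau^*$ be the largest value of $\tau$ at an equilibrium with $\tau<1$, and let $\tau^*=0$ if there is none. On the convex set $\{y\ge0\mid\tau^*<\tau\le1/4\}$, the map $F(x,\cdot)$ has a continuous argument. We choose it close to that of $H$ where $\tau=1/4$. On the $y_1$-axis it cannot equal $\pi/2$, so it stays below $\pi/2$. On the $y_2$-axis it likewise stays above $d\pi$.

Therefore both components of $F$ have at least $d$ distinct zeros on every segment $\tau=\text{const}$ in this set. The remainder formula for polynomial interpolation gives $F=O(\tau^d)$ there. For $\tau'\in(\tau^*,1/8]$, the polynomial $\sum_jA_j$ is thus $O(\tau'^d)$ on $\{y\ge0\mid\tau'\le\tau\le2\tau'\}$. Scaling and the equivalence of norms on polynomials yield $\|A_j\|=O(\tau'^{d-j})$. Hence $\nu(x)=O(\tau^*)$.

In particular, an equilibrium with $\tau<1$ exists. Otherwise $\nu(x)=0$, and $y=0$ would be one.

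Equilibria with $\tau\ge1$ have $f\le-1+\sigma$ and do not affect $\vartheta$. The others satisfy

$$f(x,y)-f(\hat x,0)=\tau(1-2\tau)+O\big(\sigma(\tau+\|x-\hat x\|)\big).$$

Since $\|x-\hat x\|=O(\nu(x))$, the two-sided estimate follows. For the last assertion, vary $A_0$ alone. ∎

We turn to the main result. Let

$$U=\{\xi\in(0,\infty)^k\mid g_i^-(\xi)<g_i^+(\xi),\ i=1,\dots,l\}, \tag{4}$$

where each $g_i^\pm$ is a formula built from the variables by additions and multiplications. Every strict inequality for an integer polynomial without constant term can be written in this way. The *size* $N\ge2$ of (4) is $k$ plus the number of occurrences of variables.

THEOREM 4 *There is an absolute constant $c$ such that, from any system (4) of size $N$, one can construct in polynomial time*

- *dimensions $n,m\le cN$ and a cube $\omega\subset\mathbb R^n$,*
- *an affine function $f^0$ and a quadratic map $F^0$, with rational coefficients of modulus at most $N^c$,*
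- *a rational map $\Pi$ with values in $\mathbb R^k$,*

*with the following property. Let $f$ be continuous, let $F$ be of class $C^2$, and suppose that*

$$\|f-f^0\|_{C^0}\le\tfrac18,\qquad\|F-F^0\|_{C^2}\le N^{-c}. \tag{5}$$

*Put $\pi(x):=\Pi(F(x,0),\nabla_yF(x,0))$.*

*(a) If $\vartheta(x)<3/4$, then $\pi(x)$ is defined, $\pi(x)\in U$, $\|\pi(x)\|\le1/2$, and*

$$0<\|F(x,0)\|\le N^c\min_a\pi_a(x).$$

*(b) Every $\xi\in U$ with $\|\xi\|\le N^{-c}$ equals $\pi(x)$ for some $x\in\omega$ with $\vartheta(x)<1/4$.*

The size of the perturbation does not enter (a) or (b). The same set $U$ occurs for all data satisfying (5), however thin it is.

## 3. Construction of the problems

We first express (4) by signs of small determinants. A *table* is a real matrix $V$ with row set $\mathcal R$ and column set $\mathcal J$. It has two distinguished rows $o$ and $e$, consisting of zeros and of ones, respectively. A *test* is a function

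$$D(V)=\pm\det[\mathbf 1,V_{RJ}],\qquad |R|=|J|+1\in\{2,3\}.$$

A test is *tight* at a table $V^0$ in either of two cases:

- $|J|=1$ and the two entries of $V^0_{RJ}$ are equal;
- $|J|=2$ and the three rows of $V^0_{RJ}$ are distinct points of a line parallel to neither axis.

LEMMA 5 *There is an absolute constant $c_0>0$ for which the following can be constructed from (4): a table $V^0$ with entries in a fixed finite set of rationals, a family of tests tight at $V^0$, and $k$ marked cells where $V^0$ equals $2$. There are at most $N/c_0$ rows, columns and tests. Let $\xi(V)$ be the vector of the marked entries of $V$, each diminished by $2$.*

*(i) If $\|V-V^0\|\le c_0$ and all tests satisfy $D(V)\ge\tau>0$, then $\xi(V)\in U$ and $\min_a\xi_a(V)\ge\tau$.*

*(ii) If $\xi\in U$ and $\|\xi\|\le c_0/N$, there is a table $V$ with $\xi(V)=\xi$, $\|V-V^0\|\le N\|\xi\|/c_0$, and all tests positive.*

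*Proof* Add $\xi_1$ to both sides of each inequality, so that both contain an operation. Introduce a new variable for each operation. On a left-hand side, require it to exceed the sum or product of the variables representing its arguments. On a right-hand side, require it to be smaller. Compare the two final variables, and require all variables to be positive.

By monotonicity, the new solution set projects onto $U$. A small $\xi\in U$ has an extension of norm at most $3N\|\xi\|$. In the variables $X_a=2+\xi_a$, the new inequalities have the forms

$$X_a>2,\quad X_a<X_b,\quad X_a+2\lessgtr X_b+X_c,\quad X_a+2X_b+2X_c\lessgtr X_bX_c+6. \tag{6}$$

Each side of (6) can be written as a tree of bounded size with leaves $X_a$ and operations $pp'$, $p/p'$ and $1-p$, such that no node has the value $0$ or $1$ when all $X_a=2$. To see this, use the identities

$$-1=\frac{(1-X)/X}{1-X/(X\cdot X)},\qquad 2=1-(-1),\qquad p+p'=p\Big(1-\frac{(-1)p'}{p}\Big).$$

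Give each variable $X_a$ a cell in a row and a column of its own, and mark the first $k$ of these cells. Give each operation node a $3\times2$ block in rows and columns of its own. The rows of the block are intended to be

$$(0,0),\ (1,p),\ (p',pp')\qquad\text{or}\qquad(0,1),\ (1,0),\ (p,1-p).$$

The first block also serves for division, with $p$ as its output. Let $V^0$ contain the values obtained when all $X_a=2$. The determinant of each block is then a tight test.

Tight tests can also compare cells. A cell is compared with $0$ or $1$ by a one-column test involving row $o$ or $e$. Now take two cells in different columns $j,j'$ with the same value $v\notin\{0,1\}$ in $V^0$. Add a new row $i$ with the value $v$ in both columns. The test with rows $o,e,i$ is $\pm(V_{ij}-V_{ij'})$, and two one-column tests complete the comparison. All unused cells of $V^0$ are set to zero.

To impose an inequality $E<E'$ from (6), we make the output cell of $E$ an upper bound for $E$, make that of $E'$ a lower bound for $E'$, and compare the two cells. The bounds are enforced recursively. A leaf is represented exactly by the cell of its variable.

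At an operation node, all six partial derivatives of the block determinant are nonzero at $V^0$. Near $V^0$, its vanishing therefore defines the output as a function of the other five entries, strictly monotone in each. To obtain a lower bound, use the block test to put the output below this function. Put each of the other five entries on that side of its intended value which decreases the function. For an argument, this is a comparison with the cell of that argument, which is in turn made a bound in the same direction. Upper bounds are symmetric.

This proves (i). The margin $\tau$ comes from the final comparison for $X_a>2$.

For (ii), extend $\xi$ and fill in the exact values of all nodes. The inequalities (6) hold strictly. Proceeding from the leaves to the roots, move each auxiliary entry to its prescribed side. The moves can be arbitrarily small, so the final comparisons can also be satisfied. ∎

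Let $\gamma_0\le1/100$ be a sufficiently small positive absolute constant. Put $\gamma=\gamma_0/(|\mathcal J|\,\|V^0\|)$, so that the absolute row sums of $\gamma V^0$ are at most $\gamma_0$.

For each test, the matrix $G^0=[\mathbf 1,\gamma V^0_{RJ}]$ has corank one. Write

$$\operatorname{adj}G^0=\chi\,u\,(\lambda^0)^{\top},\qquad G^0u=0,\qquad(\lambda^0)^{\top}G^0=0, \tag{7}$$

with $u=(u_0,u_J)$ and $\|u_J\|=\|\lambda^0\|=1$. By tightness, $u_J$ and $\lambda^0$ have no zero entries. They range over a fixed finite set. Moreover, $|u_0|\le\gamma_0$, and $|\chi|$ lies between two absolute multiples of $\gamma^{|J|-1}$.

Choose the sign of $u$ so that $u_J$ has at most one negative entry. Then choose the sign of $\lambda^0$ so that $\chi$ has the sign occurring in $D$.

Define $b^0\in\{0,1\}^J$ by $b^0_j=1$ exactly when $u_j<0$, and introduce the linear form

$$\ell(T,z)=\sum_{j\in J}\operatorname{sign}(u_j)(z_j-b^0_jT)-\frac T2 .$$

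The coefficient of $T$ is $\pm1/2$, and $\ell(u)\ge1/2$. For $b\in\{0,1\}^J$, the number $\ell(1,b)$ is the Hamming distance from $b$ to $b^0$ minus $1/2$. We denote its sign by $\varsigma(b)$.

The Followers' vector is $y=(w,h,s)$. The components $w_i$ are called *switches*. They are indexed by the disjoint union $\mathcal R\cup\mathcal J\cup\{1,2,3,4\}$. The component $h$ is a scalar.

The components $s_r$ are called *probes*. There is one probe for each test, and there are further probes called *gauges*. Each probe has a set $B_r$ of switches, a linear form $\phi_r$, a number $\beta_r$ and a quadratic form $Q_r$.

| Probe | $B_r$ | $\phi_r$ | $\beta_r$ | $Q_r$ |
|---|---|---|---|---|
| gauge for each switch $i\ne1$ | $\{1,i,\kappa,\kappa'\}$ | $w_1-w_i$ | $2$ | $s_r(2w_\kappa-s_r)$ |
| gauge for $h$ | $\{o,\kappa,\kappa'\}$ | $2h-w_o$ | $1/2$ | $s_r(2w_\kappa-s_r)$ |
| test | $R\cup J\cup\{\kappa'\}$ | $(\lambda^0)^{\top}w_R$ | $\lvert R\rvert-1/4$ | $\ell(s_r,w_J)(12h-w_a-s_r)$ |

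Here $\kappa$ and $\kappa'$ are distinct elements of $\{2,3,4\}$, different from $i$ in the first line, and $a$ is a fixed element of $R$. Put $d_{ir}=1/2$ if $i$ is the switch $\kappa'$ of the probe $r$, and $d_{ir}=1$ otherwise.

Let $P$ be the square matrix indexed by the switches that equals $\gamma V^0$ on $\mathcal R\times\mathcal J$ and zero elsewhere. Define $\Phi(y)=M^0y+Q(y)$ by

$$\begin{aligned}
\Phi_i&=\sum_rd_{ir}s_r+(Pw)_i-w_i,\\
\Phi_h&=h+\sum_r\beta_rs_r-\sum_{i\in\mathcal R}w_i,\\
\Phi_r&=\phi_r+100\sum_{i\notin B_r}w_i+100\sum_{r'\ne r}s_{r'}+Q_r .
\end{aligned}$$

Let $\mathcal E$ be the set of pairs of indices that lie together in $B_r\cup\{h,r\}$ for some probe $r$. The Leader chooses $x=(x',x'')\in\omega=[-\alpha,\alpha]^n$, where $x'\in\mathbb R^m$ and $x''$ is a matrix supported on $\mathcal E$. Set

$$F^0(x,y)=x'+x''y+\Phi(y),\qquad f^0(x,y)=1-\frac{\mathbf 1^{\top}y}{200\rho}.$$

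Both $m$ and $n$ are at most an absolute multiple of $N$.

In the rest of this section and in Section 4, constants in $O(\cdot)$ are bounded by fixed powers of $N$. They do not depend on $\rho$, $\alpha$, $\sigma$, $x$ or the perturbation. We take

$$\rho=N^{-c_1},\qquad\alpha=N^{-c_2},\qquad\sigma=N^{-c_3},$$

with sufficiently large absolute integers $c_1\ll c_2\ll c_3\ll c$, chosen in this order.

For data satisfying (5), write $q=F(x,0)$ and $M=\nabla_yF(x,0)$. Then

$$F(x,y)=q+My+Q(y)+O(\sigma\|y\|^2),\qquad\|q\|+\|M-M^0\|=O(\alpha), \tag{8}$$

and the remainder has derivative $O(\sigma\|y\|)$. Finally, put

$$V_{ij}(q,M)=\frac{M_{ij}/q_i-M_{oj}/q_o}{M_{ej}/q_e-M_{oj}/q_o},\qquad\Pi(q,M)=\xi(V(q,M)). \tag{9}$$

The construction works as follows. A low value of $\vartheta$ requires that there be no equilibrium near $y=0$. The gauges then force $q$ close to one ray, and each test probe forces the sign of one minor of $[q,M]$. The Leader can compensate any perturbation of the relevant entries of $[q,M]$. The remaining part of the perturbation is of second order and is dominated by $Q$.

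## 4. Proof of the main theorem

A *pattern* of a probe $r$ is a set $I\subset B_r\setminus\{\kappa'\}$ of the following kind, together with a sign $\operatorname{sg}(I)$.

- For a gauge, $I\setminus\{\kappa\}$ is empty or equals $B_r\setminus\{\kappa,\kappa'\}$. The sign is $+1$ if $\kappa\in I$, and $-1$ otherwise.
- For a test, $I\cap R$ is empty or equals $R$. Let $b$ be the indicator vector of $I\cap J$. The sign is $\varsigma(b)$ if $R\subset I$, and $-\varsigma(b)$ otherwise.

For a number $s>0$, define the point $y^I(q,s)$ by

$$s_r=s,\qquad w_i=q_i+s+(Pw)_i\quad(i\in I),\qquad h=\Big(\sum_{i\in\mathcal R}w_i-\beta_rs-q_h\Big)_+,$$

with all other components zero. These equations are triangular. For $q=0$ we have

$$\phi_r(y^I(0,s))=0,\qquad\operatorname{sg}(I)\,Q_r(y^I(0,s))\ge s^2/4. \tag{10}$$

This is immediate for gauges. For a test, the first relation follows from (7). For the second, note that $\ell(s,w_J)=s\,\ell(1,b)$. The other factor of $Q_r$ is $-s$ if $I\cap R=\emptyset$. If $R\subset I$, then $|h-s/4|\le3\gamma_0s$, and this factor is at least $(1-37\gamma_0)s$.

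In the next three lemmas we assume that $\vartheta(x)<3/4$. By (5), there is then no equilibrium with $\mathbf 1^{\top}y\le25\rho$. In particular, $q\ne0$. We omit the argument $x$. Near the origin, equilibria are characterized by $y\ge0$, $F(y)\ge0$ and $y^{\top}F(y)=0$.

LEMMA 6 *Let $I$ be a pattern of $r$ and let $\frac52\|q\|\le s\le\rho$. There is a point $Y=y^I(q,s)+O(\alpha s)$, supported on $I\cup\{h,r\}$, such that*

$$Y_r=s,\qquad F_I(Y)=0,\qquad\min\{Y_h,F_h(Y)\}=0,\qquad\operatorname{sg}(I)F_r(Y)>0.$$

*Proof* With the other components fixed, consider the map

$$(w_I,h)\mapsto(w_I+F_I,\ (h-F_h)_+).$$

By (8), it is a contraction with modulus $1/2+O(\alpha)$ in the norm $\max\{\|w_I\|,|h|/6\}$. It moves $y^I(q,s)$ by $O(\alpha s)$. It therefore has a locally unique fixed point $Y(s)=y^I(q,s)+O(\alpha s)$, which is continuous in $s$.

At $Y(s)$, the switches in $I$ lie in $[s/2,2s]$. Every other switch satisfies $F_i\ge s/10-O(\alpha s)>0$. Every probe $r'\ne r$ satisfies

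$$F_{r'}\ge100s-7s-O(\alpha s+s^2)>0 .$$

Moreover, $\mathbf 1^{\top}Y(s)\le25s$. Hence $F_r(Y(s))\ne0$, since otherwise $Y(s)$ would be an equilibrium.

The sign of $F_r(Y(s))$ is thus independent of $s$. At $s=\rho$, relations (8) and (10) give $\operatorname{sg}(I)F_r\ge\rho^2/4-O(\alpha)>0$. ∎

Let $q^0$ be the vector with entries $1$ on the switches, $1/2$ on $h$ and $0$ on the probes.

LEMMA 7 *One has $q=-t(q^0+O(\alpha))$, where $t:=-q_1>0$.*

*Proof* Apply Lemma 6 with $s=10\|q\|$. Then

$$F_r(Y)=q_r+\phi_r(y^I(q,s))+O(\alpha\|q\|).$$

Every probe has two patterns of opposite signs on which $\phi_r=0$, namely subsets of $\{\kappa\}$ or of $J$. Hence $q_r=O(\alpha\|q\|)$.

The two remaining patterns of a gauge also have opposite signs. On them, $\phi_r$ equals $q_1-q_i$ for the gauge of the switch $i$, and $q_o-2q_h$ for the gauge of $h$. These quantities are therefore $O(\alpha\|q\|)$ too. It follows that $q=q_1(q^0+O(\alpha))$ with $q_1\ne0$.

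Suppose that $q_1>0$. Set all components of $y$ except $w_1$ to zero, and solve $F_1=0$ with $w_1=q_1(1+O(\alpha))$. The coefficient of $w_1$ in every $\Phi_r$ is at least $1$, so all other components of $F$ are at least $q_1/3$. This point is an equilibrium, a contradiction. ∎

The next lemma is the central step. It obtains an exact inequality from data that are known only approximately.

LEMMA 8 *For each test, the matrix $G=[-q_R/t,\ M_{RJ}]$ satisfies $\det G/\chi\ge c_4t$, where $c_4>0$ is an absolute constant.*

*Proof* For $j\in J$, let $b^j$ be obtained from $b^0$ by changing its $j$th entry. Let $b$ range over $b^0$ and the $b^j$, and let $\theta\in\{3,4\}$. The vectors

$$\varsigma(b)\,(-1,\ (\theta-1)b,\ \theta) \tag{11}$$

span $\mathbb R^{|J|+2}$. Give them the weights $|u_j|/5$ for $b=b^j$ and $\sum_j|u_j|/5$ for $b=b^0$. The resulting sum is $(0,u_J,0)$. Since $|u_0|\le\gamma_0$ is small, $(u,0)$ is also a combination of the vectors (11), with weights $\mu_{b\theta}$ lying between two positive absolute constants.

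Let $r$ be the probe of the test. Apply Lemma 6 with $s=\theta t$ to the two patterns belonging to $b$. Call the resulting points $Y^-$ if $I\cap R=\emptyset$ and $Y^+$ if $R\subset I$. At both points $w_J=(\theta-1)tb+O(\alpha t)$. Also $h=0$ exactly, because

$$\sum_{i\in\mathcal R}w_i-\beta_rs-q_h\le\frac s4-\Big(|R|-\frac12\Big)t+9\gamma_0t+O(\alpha t)\le-\frac t4 .$$

Let $\zeta^\pm=(-t,w_J,s)$, evaluated at $Y^\pm$. Define

$$\lambda^{\top}=-M_{rR}M_{RR}^{-1}=(\lambda^0)^{\top}+O(\alpha)$$

and the linear forms

$$\varphi(\zeta)=[-q_r/t,\ M_{rJ},\ M_{rr}]\,\zeta,\qquad\psi(\zeta)=\lambda^{\top}[G,\ M_{Rr}]\,\zeta .$$

At $Y^-$ we have $w_R=0$. At $Y^+$ we eliminate $w_R$ by means of $F_R=0$. Then (8) gives

$$\begin{aligned}
F_r(Y^-)&=\varphi(\zeta^-)+Q_r(Y^-)+O(\sigma t^2),\\
F_r(Y^+)&=\varphi(\zeta^+)+\psi(\zeta^+)+Q_r(Y^+)+O(\sigma t^2).
\end{aligned}$$

By Lemma 7, $G=G^0+O(\alpha)$. By (7), the vector $u'=(\operatorname{adj}G)\lambda/(\chi\lambda^{\top}\lambda)$ therefore equals $u+O(\alpha)$. It satisfies $\psi(u',0)=\det G/\chi$.

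The vectors $\varsigma(b)\zeta^\pm/t$ differ from (11) by $O(\alpha)$. So there are positive weights $\mu^\pm=\mu+O(\alpha)$ with

$$\sum_{b,\theta}\mu^+\varsigma(b)\zeta^+=\sum_{b,\theta}\mu^-\varsigma(b)\zeta^-=t\,(u',0).$$

Combine the inequalities of Lemma 6 with these weights. The form $\varphi$ cancels exactly, and we obtain

$$\begin{aligned}
0&<\sum\mu^+\varsigma(b)F_r(Y^+)-\sum\mu^-\varsigma(b)F_r(Y^-)\\
&=\frac{t\det G}{\chi}-\sum\mu\,\varsigma(b)\,\ell\big(\theta t,(\theta-1)tb\big)\,Y^+_a+O(\alpha t^2).
\end{aligned}$$

Here $Y^+_a\ge t$. Furthermore,

$$\varsigma(b)\,\ell\big(\theta t,(\theta-1)tb\big)\ge\frac{(\theta-1)t}{2}-\frac t2\ge\frac t2 .$$

The assertion follows. ∎

*Proof of Theorem 4(a)* Put $p_{ij}=-tM_{ij}/q_i$. By Lemma 7, $p_{ij}=\gamma V^0_{ij}+O(\alpha)$. Hence the table $V$ in (9) is defined and equals $V^0+O(\alpha)$. In particular, $\|\pi(x)\|\le1/2$.

For every test,

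$$\det G=\prod_{i\in R}\Big(\frac{-q_i}{t}\Big)\prod_{j\in J}(p_{ej}-p_{oj})\,\det[\mathbf 1,V_{RJ}].$$

All factors in the two products are positive. Lemma 8 and the choice of the sign of $\chi$ give $D(V)>0$ and $t=O(D(V))$. Since $0<\|q\|\le2t$, Lemma 5(i) completes the proof. ∎

*Proof of Theorem 4(b)* Take the table $V$ from Lemma 5(ii). Since $c$ is large, $\|V-V^0\|\le\sigma$. For each test put

$$G=[\mathbf 1,\gamma V_{RJ}],\qquad\lambda^{\top}=\frac{\ell\operatorname{adj}G}{\chi\,\ell(u)},\qquad\eta_r=\frac{\det G}{\chi\,\ell(u)},$$

where $\ell$ is regarded as a row vector. Then $\lambda=\lambda^0+O(\sigma)$, $0<\eta_r=O(\sigma)$ and $\lambda^{\top}G=\eta_r\ell$. For gauges put $\eta_r=\sigma$. Let $t>0$ be sufficiently small compared with all the $\eta_r$.

We prescribe the affine part $q+My$ of $F$. Start from $-tq^0+M^0y$ and make three changes:

- replace $\gamma V^0$ by $\gamma V$ in all cells that occur in tests;
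- for each test, replace $\phi_r$ by $\lambda^{\top}w_R-\frac12\eta_r\ell(s_r-t,w_J)$;
- for each gauge, add $\eta_r(2w_\kappa-s_r+t)$ to $\phi_r$.

The result differs from $M^0y$ by coefficients of size $O(\sigma)$, and only in $q$ and in entries belonging to $\mathcal E$. By (5), the map $x\mapsto(q,(M-M^0)|_{\mathcal E})$ differs from the identity by at most $\sigma$. Brouwer's theorem gives an $x\in\omega$ at which $q$ and $M|_{\mathcal E}$ have exactly the prescribed values.

Each marked cell occurs in a test, and so do the cells of rows $o$ and $e$ in its column. Hence $\pi(x)=\xi$. It remains to show that there is no equilibrium with $\mathbf 1^{\top}y\le200\rho$, since then $\vartheta(x)\le1/8$.

Suppose that $y$ is such an equilibrium, and put $\Sigma=\sum_rs_r$. Complementarity and $F_1\ge0$ give, up to errors $O(\alpha\|y\|)$,

$$w_i\le\Sigma+\gamma_0\|w\|,\qquad h\le\frac t2+\sum_{i\in\mathcal R}w_i,\qquad t\le\Sigma .$$

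Thus $\|y\|=O(\Sigma)$, $\|w\|\le2\Sigma$ and $0<t\le2\Sigma$.

If two probes were positive, one of them would satisfy $\Sigma-s_r\ge\Sigma/2$. Then $F_r\ge50\Sigma-7\Sigma>0$, contrary to complementarity. So exactly one probe $r$ is positive. Write $s=s_r$ and $T=s-t$, and note that $F_r=0$.

The inequality $F_{\kappa'}\ge0$ gives $T\ge s/2-O(\alpha s)$. Every positive switch other than $\kappa'$ satisfies $|w_i-T|\le\gamma_0T+O(\alpha s)$. A positive switch outside $B_r$ would therefore give $F_r\ge100s/3-7s>0$. Hence $y$ is supported on $B_r\cup\{h,r\}$, where all entries of $M$ are exactly as prescribed.

Let $I$ be the set of positive switches other than $\kappa'$. We claim that $I$ is a pattern.

- For the gauge of $h$ there is nothing to check.
- For the gauge of a switch $i$, if exactly one of $w_1,w_i$ were positive, then $|F_r|\ge s/4$.
- For a test, $\lambda^0$ has at most three entries, all nonzero, with sum zero. No nonempty proper subset of them sums to zero. Since $\gamma_0$ is small, $F_r=0$ forces $I\cap R$ to be empty or equal to $R$.

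The complementarity conditions now show that, apart from the component $w_{\kappa'}$,

$$y=y^I(-tq^0,s)+O(\sigma s^2).$$

That component occurs neither in the affine part of $F_r$ nor in $Q_r$.

At $y^I(-tq^0,s)$, the affine part of $F_r$ equals $\operatorname{sg}(I)\eta_rT$ for a gauge. For a test it equals $\frac12\operatorname{sg}(I)\eta_rT|\ell(1,b)|$, because $\lambda^{\top}G=\eta_r\ell$. Together with (10), this gives

$$\operatorname{sg}(I)F_r\ \ge\ \frac{\eta_rT}{4}+\frac{s^2}{4}-O(ts)-O(\sigma s^2)>0$$

by the choice of $t$ and $\sigma$. This contradicts $F_r=0$. ∎

## 5. Numerical consequences

An inner solver with tolerance $\eta$ may accept any $y\in C$ with

$$\|y-\operatorname{proj}_C(y-F(x,y))\|\le\eta .$$

Let $\vartheta_\eta(x)$ be the maximum of $f(x,\cdot)$ over these points. The following corollary gives a version of Example 1 that no small perturbation repairs.

COROLLARY 9 *There is an absolute constant $c$ with the following property. For every $k\ge2$ there is a problem (1) with $n,m\le ck$, affine $f^0$ and quadratic $F^0$ such that the statements below hold for all data with $\|f-f^0\|_{C^0}\le1/8$ and $\|F-F^0\|_{C^2}\le k^{-c}$. Put $\eta_k=k^c\,2^{-2^{k-1}}$.*

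*(i) One has $\inf\vartheta<1/4$. Every $x$ with $\vartheta(x)<3/4$ lies within distance $\eta_k$ of a strategy with value at least $3/4$. This applies to all $(\delta,\varepsilon)$-pessimistic solutions with $\varepsilon\le1/2$.*

*(ii) For every $\eta\ge\eta_k$, one has $\vartheta_\eta\ge3/4$ on all of $\omega$.*

*(iii) Suppose that $F$ is quadratic with rational coefficients of total bit length $L$. Then every rational $x$ with $\vartheta(x)<3/4$ has bit length at least $\frac12(\log_2(1/\eta_k)-L)$.*

*Proof* Apply Theorem 4 to the system $\xi_{i+1}<\xi_i^2$, $i<k$. It has arbitrarily small positive solutions, so $\inf\vartheta<1/4$.

Let $\vartheta(x)<3/4$. Then $\pi_k(x)\le2^{-2^{k-1}}$. After enlarging $c$, part (a) gives $0<\|F(x,0)\|\le\eta_k/2$.

For fixed $x''$, the map $x'\mapsto x'-F(x',x'',0)$ is a contraction of $[-\alpha,\alpha]^m$ with modulus at most $1/2$. Its fixed point lies within $\eta_k$ of $x'$. At the resulting strategy, $y=0$ is an equilibrium and $f\ge7/8$ there. This proves (i).

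At $x$ itself, $y=0$ is accepted with tolerance $\eta_k$. Since also $\vartheta_\eta\ge\vartheta$ everywhere, (ii) follows.

Finally, if $x$ has bit length $B$, then a nonzero component of $F(x,0)$ has modulus at least $2^{-L-2B}$. This gives (iii). ∎

Recall that $\exists\mathbb R$ is the class of decision problems reducible in polynomial time to the solvability of systems of polynomial equations and inequalities over the reals.

COROLLARY 10 *There is an absolute constant $c$ such that the following task is $\exists\mathbb R$-hard. The input is a problem (1) with affine $f$, quadratic $F$ and rational data of total bit length $L$. The output is a number within $1/5$ of the infimum of the pessimistic value function of some problem whose data are within $L^{-c}$ of $(f,F)$ in the $C^2$ norm.*

*Proof* It is $\exists\mathbb R$-complete to decide whether points in the plane can be placed so that all triples have prescribed nonzero orientations [14,16]. Each orientation condition compares two sums of three quadratic monomials. By translation and scaling, a realization can be placed in the positive quadrant, arbitrarily close to the origin.

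Apply Theorem 4 to this system. For all admissible perturbations, $\inf\vartheta<1/4$ if a realization exists, and $\inf\vartheta\ge3/4$ otherwise. ∎

*Remark 11* For rational polynomial data of fixed degree, quantifier elimination [3] bounds the bit length needed in Corollary 9(iii) by an exponential of a polynomial in the input size. The stable behaviour found here is thus of the same type as the worst case.

*Remark 12* Both nonmonotonicity and pessimism are essential. Suppose that $f$ and $F$ are Lipschitz.

If $F(x,\cdot)$ is monotone, adding $\sigma y$ makes $S$ single-valued and Lipschitz with modulus of order $1/\sigma$. Then $\vartheta$ is Lipschitz and (3) holds.

For an optimistic Leader, an inner tolerance amounts to a perturbation of the same order. Indeed, let $y$ be accepted with tolerance $\eta$, and put $y'=\operatorname{proj}_C(y-F(x,y))$. Then $y'$ is an exact equilibrium after adding to $F$ the constant vector $F(x,y)-F(x,y')+y'-y$, which is of order $\eta$.

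In Corollary 9, by contrast, the pessimistic value computed with tolerance $\eta_k$ exceeds the exact value of every problem in the ball by at least $1/2$.

## 6. Conclusion

For nonmonotone equilibria over a box, the difficulties of the pessimistic solution concept are not confined to exceptional data. The estimate (3) fails on open sets of problems with two Follower variables. In growing dimension, arbitrary systems of the form (4) are realized exactly on balls of problems of inverse polynomial radius. On suitable such balls, approximate pessimistic solutions require exponentially many digits.

These results do not say that problems from a given application behave in this way. They show that a general guarantee of moderate precision needs a structural hypothesis, such as monotonicity, or a solution concept that includes the Followers' tolerance in the model. It remains open which hypotheses weaker than monotonicity exclude the construction.
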